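# On Near-Optimal Dynamic Mechanisms With Exit Option and Few Review Dates in Stationary or Monotone Markovian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal sells an ongoing service to an agent whose exit is irreversible and whose private state follows an exogenous, time-homogeneous finite Markov chain. Values are private, flow payoffs are bounded, and the allocation changes a bounded number of times, as in the pure exit problem. We compare the optimal revenue over all randomized, history-dependent mechanisms with that of mechanisms which act only on a few review dates fixed in advance. If the initial distribution has bounded density with respect to a stationary one, then $O(\varepsilon^{-2}\log(2/\varepsilon))$ dates suffice to lose at most $\varepsilon$ per period, for every horizon, discount factor and chain. This yields a polynomial-time additive approximation scheme with exact incentive compatibility. If instead the chain is stochastically monotone and payoffs are Lipschitz in the state, the initial distribution may be arbitrary. The number of dates is then polylogarithmic in the horizon, and the scheme is quasi-polynomial. Neither result uses the first-order approach. The bounds on dates extend to many agents with independent states and downward-closed constraints. We also show that the exponent $2$ is optimal, and that without either assumption a constant fraction of all dates may be needed.

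**Keywords:** dynamic mechanism design · optimal stopping · persistent private information · approximation scheme

## 1 Introduction

Subscriptions, leases and supply agreements last until one party ends them. The customer's benefit changes over time and only he observes it. A seller who designs such an agreement must therefore manage two linked decisions: what the customer says about his state, and when he leaves.

Zhang and Zhu (2019) study this problem in a Markovian environment. They give sufficient conditions and necessary conditions for dynamic incentive compatibility, and they relax the principal's problem by the first-order approach. The problem itself remains unsolved. In their case study the relaxed solution need not be incentive compatible, and they leave efficient algorithms aside. The obstacle is that a mechanism is a function of the whole report history, so the exact problem grows exponentially with the horizon.

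We use the exit structure to remove this obstacle. An exit happens once, and moving it by a few periods has little effect on total flow payoffs. This suggests consulting the agent only on a few *review dates*. The effect on incentives, however, need not be small. An agent who reports less often knows more when he reports, and a deadline for a report can prove that he does not yet know something. We construct an environment in which such deadlines are worth a fixed amount of revenue and are needed on a constant fraction of all dates.

Our main finding is that this cannot happen in two standard classes of environments. In both, an ordinary agent can imitate one who sees a short distance into the future. He builds a fictitious state path that has exactly the right distribution and trails his true path, so that he knows its near future. No payment rule can detect the imitation. Short foresight therefore has little value in *every* mechanism, and the principal can afford to concede it.

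All our results concern an exogenous, time-homogeneous finite chain, private values, and allocation plans with at most $S$ changes. Pure exit is the case $S=1$. Losses are additive, with total flow payoffs normalized to $[-1,1]$.

1. **Few dates suffice (Theorem 1).** If the initial distribution is at most $C$ times a stationary distribution, then $O(CS\varepsilon^{-2}\log(2S/\varepsilon))$ dates give a loss of at most $\varepsilon$. No order on the states and no mixing rate is assumed. Under first-order stochastic dominance and Lipschitz payoffs, any initial distribution is allowed. For horizon $T$ and fixed $\varepsilon$ and $S$, the number of dates is then $O(\log^2 T)$.
2. **The principal's problem can be approximated (Theorem 2).** For fixed $\varepsilon$, $C$ and $S$, an exactly incentive-compatible, $\varepsilon$-optimal mechanism is computable in polynomial time in the first case and in quasi-polynomial time in the second.
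3. **The same dates serve a population (Theorem 3).** With independent agents, downward-closed constraints and marginal costs in $[0,1]$, the loss is at most $2\varepsilon$ per agent.
4. **Lower bounds (Theorem 4).** Already for pure exit, order $\varepsilon^{-2}$ dates are needed at constant $C$, and order $C$ dates are needed at constant $\varepsilon$.

### 1.1 Related Work

Earlier work on revenue maximization with evolving private information falls into two groups.

The first group solves a first-order relaxation and then checks the omitted constraints (Courty and Li 2000; Kakade et al. 2013; Pavan et al. 2014). For stopping problems, Board (2007) studies the sale of options. Kruse and Strack (2015) implement cutoff rules by posted prices and treat revenue for separable processes. Yoon (2021) gives conditions on impulse responses under which the relaxed selling time is implementable. Battaglini and Lamba (2019) show that the first-order approach fails generically when interactions are frequent, and they give conditions under which monotonic contracts are nearly optimal. Their allocation may change in every period, which our model does not allow. Our results, in turn, require no knowledge of which constraints bind.

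The second group is computational. Papadimitriou et al. (2014) and Zhang and Conitzer (2021) compute optimal randomized mechanisms in polynomial time for a fixed horizon. The latter also prove that long horizons are NP-hard to approximate in unstructured environments. The approximation schemes of Ashlagi et al. (2016) and Mirrokni et al. (2016) allow long horizons, but they assume values that are independent over time. To our knowledge, no approximation scheme was known for the exit problem with persistent private information and a long horizon.

Several of our tools are borrowed. Lemma 1 is the price-discount argument attributed to Nisan (see Balcan et al. 2005; Madarász and Prat 2017). The compression of states uses a nested distance (Pflug and Pichler 2012). The extension to many agents adapts distribution-preserving reductions from static design (Hartline et al. 2011; Daskalakis and Weinberg 2012). Our first lower bound exploits the gain from small incentive slack studied by Balseiro et al. (2024), and the second uses the set systems of Nisan and Wigderson (1994). The fictitious paths are related to shift-coupling (Aldous and Thorisson 1993).

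### 1.2 Organization

Sections 2 and 3 set out the environment and the principal's problem. Section 4 bounds the value of foresight. Section 5 states the four theorems, and Section 6 concludes. All proofs are in the Appendix.

## 2 Dynamic Environment

A principal (she) and an agent (he) interact on dates $t=0,\dots,T-1$. The agent privately observes a Markov chain $(\theta_t)_{t\ge0}$ on a set $\Theta$ of $n$ states, with initial distribution $\mu$ and transition matrix $P$. Allocations do not affect the chain.

The finite set $A$ of allocations contains a symbol $\varnothing$ for exit.

**Definition 1 (Plan).** A *plan* is a sequence $(a_0,\dots,a_{T-1})$ in $A$ in which $\varnothing$ is absorbing and $a_t\ne a_{t-1}$ for at most $S$ dates, where $S\geq 1$. In the *pure exit problem*, $A=\{\text{stay},\varnothing\}$ and $S=1$.

Larger $A$ and $S$ describe service tiers that can be revised before exit. For a discount factor $\delta\in(0,1]$, put
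$$H=\sum_{t<T}\delta^t,\qquad w_t=\delta^t/H\ \ (t<T),\qquad w_t=0\ \ (t\ge T).$$
The agent's payoff is $\sum_t w_tu(\theta_t,a_t)-p$, where $u:\Theta\times A\to[-1,1]$ satisfies $u(\cdot,\varnothing)=0$ and $p$ is the present value of his payments. The principal receives $p$. A cost of hers that depends only on the allocation can be subtracted from both $u$ and $p$.

**Definition 2 (Mechanism).** On each date the agent observes his state and sends a message from a finite set. The mechanism then draws an allocation, and possibly a signal from a finite set, using all past messages and its own randomization. The allocations form a plan. At the end the mechanism charges a bounded payment. After seeing $\theta_0$, the agent may decline, in which case he receives $\varnothing$ throughout and pays nothing.

A right to leave on any date, at the posted price zero, can be added to any mechanism without affecting incentives. If $p\le\bar p$, collect $\bar p+1$ at date $0$ and refund $\bar p+1-p\ge1$ at the end. An agent who leaves outside the plan forfeits the refund and avoids losses of at most $1$.

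## 3 Dynamic Principal-Agent Problem

Fix a mechanism $M$. For a strategy $\sigma$, let $v(\sigma)$ be the expectation of $\sum_tw_tu(\theta_t,a_t)$ and let $p(\sigma)$ be the expected payment. A *best response* attains
$$U(M)=\max_\sigma\,[v(\sigma)-p(\sigma)].$$
The principal's value is
$$\mathrm{OPT}=\sup\{p(\sigma):\ M\text{ is a mechanism and }\sigma\text{ is a best response}\}.$$
Since $U(M)\ge0$, every best response has $p(\sigma)\le1$.

A direct mechanism is *dynamic incentive-compatible* (DIC) if participating and reporting truthfully is a best response. Any pair $(M,\sigma)$ yields a DIC mechanism with the same revenue, because the principal can run $\sigma$ on the agent's behalf (Myerson 1986).

Unlike Zhang and Zhu (2019), we impose participation after $\theta_0$ is observed. With private values and ex-ante participation, the principal would simply sell the efficient policy for its expected surplus.

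**Definition 3 (Review Mechanism).** A *schedule* is a set of dates $G=\{0=t_0<\dots<t_{K-1}\}$, and we put $t_K=T$. A *review mechanism* on $G$ receives messages and changes the allocation only on dates in $G$. The principal's value over these mechanisms is $\mathrm{OPT}(G)$.

### 3.1 Main Assumptions

Each positive result needs only one of the following two assumptions.

**Assumption 1.** There are a distribution $\pi$ with $\pi P=\pi$ and a constant $C\geq1$ such that $\mu\le C\pi$.

An agent drawn from a population in steady state has $C=1$. The chain may be multidimensional, periodic or reducible, and it may move on many time scales at once.

**Assumption 2.** The set $\Theta$ is totally ordered, and $P(x,\cdot)$ is nondecreasing in $x$ in the sense of first-order stochastic dominance. There is a nondecreasing $g:\Theta\to[-1,1]$ with $|u(x,a)-u(y,a)|\le|g(x)-g(y)|$ for all $x,y,a$.

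The first part is the stochastic dominance assumption of Zhang and Zhu (2019). In the pure exit problem, the second part holds whenever the flow from staying is nondecreasing in the state.

## 4 The Value of Foresight

We first recall how a nearly optimal strategy is turned into an exactly optimal one.

**Lemma 1.** Let $\gamma\in(0,1)$, and suppose that $v(\sigma)-p(\sigma)\ge U(M)-\gamma$ and $p(\sigma)\le1$. If all payments of $M$ are multiplied by $1-\sqrt\gamma$, then every best response yields revenue at least $p(\sigma)-2\sqrt\gamma$.

*Proof.* See Appendix A.

An agent has *$G$-foresight* if, for $1\le k<K$, he already knows $\theta_0,\dots,\theta_{t_k}$ on every date in $(t_{k-1},t_k]$. Let $U^G(M)$ be his optimal payoff in $M$. Define
$$\Phi(G)=\sup_M\,[U^G(M)-U(M)],\qquad \Delta(G)=\max_{0\le k<K}\sum_{t_k<t<t_{k+1}}w_t .$$

**Lemma 2.** For every schedule $G$,
$$\mathrm{OPT}(G)\ge\mathrm{OPT}-2\sqrt{\Phi(G)+4S\Delta(G)} .$$

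*Proof.* See Appendix B.

The term $\Delta(G)$ is the physical cost of acting late, and it is easy to make small. The term $\Phi(G)$ is the incentive cost. It is a supremum over all mechanisms, with no common bound on their payments. The next two propositions control it.

**Proposition 1.** Suppose that Assumption 1 holds. If consecutive dates of $G$ are at most $L+1$ apart, then $\Phi(G)\le4CSL/H$.

*Proof.* See Appendix C.

In steady state the agent can invent $L$ periods of past and then replay his true path with a delay of $L$. The delayed path has the same distribution as the true one.

From an arbitrary initial state this is impossible, and the delay has to be built up gradually. For integers $B\ge1$ and $J\ge0$, let $j(t)$ be the largest $j\in\{1,\dots,J\}$ with $B2^j\le t$, and let $j(t)=0$ if there is none. Put
$$\Gamma(B,J)=\{t\ge0:\ 2^{j(t)}\text{ divides }t\}.$$
The gap after a date $t\in\Gamma(B,J)$ is $2^{j(t)}$. Reviews are thus frequent at first and become rarer over time.

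**Proposition 2.** Suppose that Assumption 2 holds. If the schedule $G$ is an initial segment of $\Gamma(B,J)$, then
$$\Phi(G)\le\sqrt{J/B}+8S\,2^J/H .$$

*Proof.* See Appendix D.

Here the agent inserts $J$ invented stretches into his fictitious path, at places where the chain reveals little about total payoffs. Stochastic dominance prevents the resulting errors from growing.

## 5 Principal's Near-Optimal Mechanism Design

**Theorem 1.** Let $\varepsilon\in(0,1)$. In each of the following cases there is a schedule $G$ with $\mathrm{OPT}(G)\ge\mathrm{OPT}-\varepsilon$.

(i) Under Assumption 1, $|G|=O\big(CS\varepsilon^{-2}\log(2S/\varepsilon)\big)$. If $\delta=1$, then $|G|\le64CS\varepsilon^{-2}+2$.

(ii) Under Assumption 2, $|G|=O\big(\varepsilon^{-4}\log^2(2H)+S\varepsilon^{-2}\log(2S/\varepsilon)\big)$.

The implied constants are absolute. The schedule depends only on $T,\delta,S,\varepsilon$ and, in case (i), on $C$.

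*Proof.* See Appendix E.

In case (i) the dates are equally spaced, as in a billing cycle, and their number does not depend on how quickly the state moves.

### 5.1 Computation

The input consists of rational $\mu,P,u,\delta,\varepsilon$, the bounds $S$ and (under Assumption 1) $C$, and the horizon $T$ in unary.

**Theorem 2.** Suppose that Assumption 1 or Assumption 2 holds. Let $K$ be the size of the schedule of Theorem 1 for accuracy $\varepsilon/2$. A DIC review mechanism with revenue at least $\mathrm{OPT}-\varepsilon$ can be computed in time
$$(N|A|)^{O(K)}\cdot\mathrm{poly}(\text{input size}).$$
Here $N\le n$, and $N$ is also bounded by a function of $K$, $|A|$ and $\varepsilon$ alone. Under Assumption 2, $N=O(K/\varepsilon^2)$.

*Proof.* See Appendix F.

Under Assumption 1 the running time is therefore $f(\varepsilon,C,S,|A|)$ times a polynomial of fixed degree. In general our bound on $f$ is an iterated exponential. If both assumptions hold and $C,S,|A|$ are fixed, it is $\exp(O(\varepsilon^{-2}\log^2(2/\varepsilon)))$. Under Assumption 2 alone, the time is quasi-polynomial for fixed $\varepsilon$ and $S$.

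### 5.2 Dynamic Population

Zhang and Zhu (2019) propose an extension to several agents whose exits change the population. Consider $I$ agents as in Section 2, with independent chains and common $T,\delta,S$. Each agent's flow depends only on his own state and allocation.

On each date the allocation profile must lie in a nonempty set $\mathcal F$ that is closed under replacing a coordinate by $\varnothing$. The principal pays a flow cost $c:\mathcal F\to\mathbb R$ satisfying
$$0\le c(a)-c(\varnothing,a_{-i})\le1\qquad\text{for all }a\in\mathcal F\text{ and all }i .$$
This covers capacity limits and shared costs. Communication with each agent is private. Let $\mathrm{OPT}$ and $\mathrm{OPT}(G)$ be the suprema of $\mathbb E[\sum_ip_i-\sum_tw_tc(a_t)]$ over the respective mechanisms and their Bayes–Nash equilibria.

**Theorem 3.** Suppose that all agents satisfy Assumption 1 with the same $C$, or that all satisfy Assumption 2. Then the schedule of Theorem 1 satisfies $\mathrm{OPT}(G)\ge\mathrm{OPT}-2I\varepsilon$.

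*Proof.* See Appendix G.

The number of dates does not grow with the population. We make no claim about computation in this setting.

### 5.3 Lower Bounds

**Theorem 4.** Consider the pure exit problem with $\delta=1$.

(i) For every even $m\geq2$ there is an environment satisfying Assumption 1 with $C=5$ in which
$$\mathrm{OPT}-\mathrm{OPT}(G)\ge\frac1{256m}\qquad\text{whenever }|G|\le m^2/32 .$$

(ii) For every sufficiently large multiple $T$ of $192$ there is an environment with horizon $T$ and $\mathrm{poly}(T)$ states, satisfying Assumption 1 with $C=T$, in which
$$\mathrm{OPT}-\mathrm{OPT}(G)\ge\frac1{3072}\qquad\text{whenever }|G|\le T/12 .$$

*Proof.* See Appendix H.

By part (i) and Theorem 1, the worst-case number of dates for undiscounted pure exit is $\Theta(\varepsilon^{-2})$ for each fixed $C\ge5$. Part (ii) shows that the linear dependence on $C$ cannot be improved. It also shows that bounded flows and irreversible exit alone do not allow $o(T)$ dates.

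## 6 Conclusion

When the private state is an exogenous, time-homogeneous chain and the allocation changes a bounded number of times, the principal's problem can be solved to any additive accuracy without the first-order approach. A start with bounded density relative to a steady state reduces it to a bounded number of stages. Stochastic dominance with Lipschitz payoffs reduces it to polylogarithmically many. In both cases the reason is that the agent can imitate short foresight, so closely spaced deadlines screen very little.

The model of Zhang and Zhu (2019) is broader than ours. It allows time-varying and allocation-dependent transitions, a principal who cares about the state, and an allocation that changes in every period. Our proofs do not cover these features. We also do not know whether the dependence on $H$ in Theorem 1(ii) is necessary.

## Appendix

For a plan, write $f_t=w_tu(\cdot,a_t)$ for $0\le t<T$, and $f_t=0$ for all other integers $t$. The weights decrease from $1/H$ to $0$ and the plan changes at most $S$ times. Hence, in the supremum norm,
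$$\|f_t\|\le\frac1H,\qquad\sum_{t\ge0}\|f_{t+1}-f_t\|\le\frac{2S+1}H .\tag{1}$$

### A Proof of Lemma 1

Put $\eta=\sqrt\gamma$. Let $\sigma'$ be a best response after scaling, and let $p$ denote unscaled payments. Then
$$v(\sigma')-(1-\eta)p(\sigma')\ge v(\sigma)-(1-\eta)p(\sigma),$$
$$v(\sigma)-p(\sigma)\ge v(\sigma')-p(\sigma')-\eta^2 .$$
Adding these gives $p(\sigma')\ge p(\sigma)-\eta$. The revenue is at least $(1-\eta)(p(\sigma)-\eta)\ge p(\sigma)-2\eta$. ∎

### B Proof of Lemma 2

Let $M$ be a DIC direct mechanism. Define a review mechanism $M'$ as follows.

- At date $0$ the agent declines or reports a state. At date $t_k$, $k\ge1$, he submits a batch of reports for the dates $t_{k-1}+1,\dots,t_k$.
- The reports are fed to a private copy of $M$, which produces a virtual plan $b$. The real allocation on $[t_k,t_{k+1})$ is $b_{t_k}$.
- After $t_{K-1}$, the mechanism completes the report path by running $P$ from the last report. It charges what the copy of $M$ charges.

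The real allocations form a plan. They differ from $b$ only strictly inside intervals in which $b$ changes, and there are at most $S$ of these. Along any state path, the values of the two plans therefore differ by at most $2S\Delta(G)$.

An agent with $G$-foresight can run any strategy for $M'$ inside $M$. On date $t_{k-1}+1$ he knows everything that determines the $k$th batch, and after $t_{K-1}$ he draws reports as $M'$ would. Hence
$$U(M')\le U^G(M)+2S\Delta(G)\le U(M)+\Phi(G)+2S\Delta(G).$$

Under truthful reporting in $M'$, the completed report path has the law of the chain, so the expected payment equals that in $M$. The state path and the real plan have the same joint law as the state path and the subsampled plan in $M$. Truthful reporting thus earns at least $U(M)-2S\Delta(G)$.

Apply Lemma 1 with $\gamma=\Phi(G)+4S\Delta(G)$ and take the supremum over $M$. If $\gamma=0$, no scaling is needed. If $\gamma\ge1$, the claim is trivial. ∎

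### C Proof of Proposition 1

Fix $M$. Let $U(x)$ be the optimal payoff given $\theta_0=x$. Let $U^L(x)$ be the same quantity for an agent who knows $\theta_0,\dots,\theta_{t+L}$ on each date $t$. Then $U^L(x)\ge U(x)$, and this agent knows at least as much as one with $G$-foresight.

Consider an ordinary agent with $\theta_0\sim\pi$. At date $0$ he draws $\theta_{-1},\dots,\theta_{-L}$ successively from the reversed kernel $\widehat P(x,y)=\pi(y)P(y,x)/\pi(x)$. The path $\theta'_t=\theta_{t-L}$ is then a chain with initial law $\pi$ and kernel $P$, and on date $t$ he knows it up to index $t+L$.

Let him play the optimal $L$-foresight strategy as if $\theta'$ were his state. The triple consisting of $\theta'$, the plan and the payment has the same law as for the agent with foresight. His true flow value differs from the value along $\theta'$ by
$$\Big|\sum_{t\geq -L}(f_t-f_{t+L})(\theta_t)\Big|\le L\sum_{t\in\mathbb Z}\|f_{t+1}-f_t\|\le\frac{(2S+2)L}H\le\frac{4SL}H ,$$
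where we used (1). Thus $\sum_x\pi(x)[U^L(x)-U(x)]\le4SL/H$. Every term is nonnegative and $\mu\le C\pi$, so
$$U^G(M)-U(M)\le\sum_x\mu(x)[U^L(x)-U(x)]\le4CSL/H .\qquad∎$$

### D Proof of Proposition 2

Put
$$W_t(x)=\sum_{r\ge0}w_{t+r}(P^rg)(x),\qquad Z_t=\sum_{s<t}w_sg(\theta_s)+W_t(\theta_t).$$
By Assumption 2, $W_t$ is nondecreasing. Since the weights are nonincreasing, $\|W_t-W_{t+d}\|\le d/H$. The process $Z$ is a martingale with $|Z_t|\le1$.

**Step 1: where to insert.** For $j=1,\dots,J$, put $d_j=2^{j-1}$ and split $[Bd_j,2Bd_j]$ into $B$ intervals of length $d_j$. Let $[m_j,m_j+d_j]$ be one on which the increment of $Z$ has the least second moment. The second moments over all $JB$ intervals sum to at most $1$, so those of the chosen intervals sum to at most $1/B$. By Cauchy–Schwarz,
$$\sum_{j=1}^J\mathbb E|Z_{m_j+d_j}-Z_{m_j}|\le\sqrt{J/B}.\tag{2}$$
Put $\ell_j=2^j-1$ and $s_j=m_j-\ell_{j-1}$. Since $m_{j+1}\ge m_j+d_j$, we have $1\le s_1\le\dots\le s_J$. Also $s_j<B2^j$.

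**Step 2: the fictitious path.** The agent sets $\theta'_0=\theta_0$. On each date $t\ge1$ he extends $\theta'$ in two steps.

- If the last fictitious state is $y$, he appends a state $y'$. He draws it given $\theta_t$, so that $(\theta_t,y')$ follows the quantile coupling of $P(\theta_{t-1},\cdot)$ and $P(y,\cdot)$.
- For each $j$ with $s_j=t$, in order, he appends $d_j$ further states by running $P$ with fresh randomness.

The $j$th insertion leads from index $m_j$ to index $m_j+d_j$. The path $\theta'$ is a chain with initial law $\mu$ and kernel $P$.

Let $\varphi(t)$ be the last index built on date $t$. The map $\varphi$ is deterministic and strictly increasing, and
$$2^{j(t)}-1\le\varphi(t)-t\le\ell_J .$$
Hence the agent has $G$-foresight about $\theta'$. Let him play the optimal $G$-foresight strategy for $\theta'$. Measured along $\theta'$, his expected payoff is $U^G(M)$. It remains to compare $\sum_tf_t(\theta_t)$ with $\sum_tf_t(\theta'_t)$.

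**Step 3: the tracking error.** Let $D_t=|W_t(\theta_t)-W_t(\theta'_{\varphi(t)})|$, so that $D_0=0$. The quantile coupling preserves order, and $g$ and $W_{t+1}$ are nondecreasing. Writing $\mathbb E_t$ for expectation given both paths at the end of date $t$, we get
$$D_t=w_t|g(\theta_t)-g(\theta'_{\varphi(t)})|+\mathbb E_t\big|W_{t+1}(\theta_{t+1})-W_{t+1}(\theta'_{\varphi(t)+1})\big| .$$
The quantity $D_{t+1}$ exceeds the last absolute value by at most $\sum_{j:\,s_j=t+1}E_j$, where
$$E_j=\big|W_{s_j}(\theta'_{m_j+d_j})-W_{s_j}(\theta'_{m_j})\big| .$$
Let $Z'$ be the martingale $Z$ evaluated along $\theta'$. Since $m_j-s_j=\ell_{j-1}$ and $m_j+d_j-s_j=\ell_j$,
$$E_j\le|Z'_{m_j+d_j}-Z'_{m_j}|+\frac{d_j+\ell_{j-1}+\ell_j}H=|Z'_{m_j+d_j}-Z'_{m_j}|+\frac{2\ell_j}H .$$
Telescoping over $t$, and using (2) and Assumption 2, gives
$$\mathbb E\sum_t\big|f_t(\theta_t)-f_t(\theta'_{\varphi(t)})\big|\le\sum_j\mathbb EE_j\le\sqrt{J/B}+\frac{4\cdot2^J}H .\tag{3}$$

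**Step 4: the timing error.** The range of $\varphi$ omits $\ell_J$ indices. Each $r$ satisfies $t\le r<\varphi(t)$ for at most $\ell_J$ values of $t$. By (1),
$$\Big|\sum_tf_t(\theta'_{\varphi(t)})-\sum_tf_t(\theta'_t)\Big|\le\sum_t\|f_t-f_{\varphi(t)}\|+\frac{\ell_J}H\le\frac{(2S+2)2^J}H .\tag{4}$$
Adding (3) and (4) proves the claim, since $2S+6\le8S$. ∎

### E Proof of Theorem 1

Put $\zeta=\varepsilon^2/(32S)$ and $T_0=2H\ln(1/\zeta)$. We claim that the dates $t\ge T_0$ have total weight at most $\zeta$. If $T\le2H$, this weight is zero. If $T>2H$, then $\delta\le e^{-1/(2H)}$, because otherwise $H>\int_0^{2H}e^{-t/(2H)}dt>H$. The weight is then at most $\delta^{T_0}\le\zeta$.

To *truncate* an infinite set of dates, keep its elements up to and including the first one that is at least $T_0$, and discard those that are at least $T$. By Lemma 2, it suffices to obtain
$$\Phi(G)+4S\Delta(G)\le\varepsilon^2/4 .\tag{5}$$

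(i) Let $L=\lfloor\varepsilon^2H/(64CS)\rfloor$, and let $G$ be the truncation of the multiples of $L+1$. Then $\Delta(G)\le L/H+\zeta$. By Proposition 1, the left side of (5) is at most $8CSL/H+4S\zeta\le\varepsilon^2/4$. Moreover,
$$|G|\le\frac{\min(T,T_0)}{L+1}+2 .$$
This gives both size bounds, since $T=H$ when $\delta=1$.

(ii) If $H<512S/\varepsilon^2$, truncate the set of all dates. Then $\Phi(G)=0$, $\Delta(G)\le\zeta$ and $|G|\le T_0+2$, as required.

Otherwise let $J\ge1$ be the largest integer with $2^J\le\varepsilon^2H/(256S)$. Let $B=\lceil256J/\varepsilon^4\rceil$, and let $G$ be the truncation of $\Gamma(B,J)$. Then $\Delta(G)\le2^J/H+\zeta$. By Proposition 2, the left side of (5) is at most
$$\frac{\varepsilon^2}{16}+\frac{12\varepsilon^2}{256}+\frac{\varepsilon^2}8<\frac{\varepsilon^2}4 .$$
Finally, $|G|\le B(J+1)+T_0/2^J+2$, with $J\le\log_2H$ and $2^J>\varepsilon^2H/(512S)$. ∎

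### F Proof of Theorem 2

**Step 1: the sampled environment.** Put $x_k=\theta_{t_k}$, $Q_k=P^{t_{k+1}-t_k}$ and
$$\bar u_k(x,a)=\sum_{t_k\le t<t_{k+1}}w_t\,\mathbb E[u(\theta_t,a)\mid\theta_{t_k}=x].$$
Given $x_{k-1}$ and $x_k$, the states between these dates are independent of the rest of the chain. They serve the agent only as private randomization. Hence $\mathrm{OPT}(G)$ is the optimal revenue in the $K$-stage environment with kernels $Q_k$ and payoffs $\bar u_k$.

**Step 2: compression.** Let $e_k(x,y)=\max_a|\bar u_k(x,a)-\bar u_k(y,a)|$. Define pseudometrics by $d_K=0$ and
$$d_k(x,y)=e_k(x,y)+\min\,\mathbb E\,d_{k+1}(x',y'),$$
where the minimum is over couplings of $x'\sim Q_k(x,\cdot)$ and $y'\sim Q_k(y,\cdot)$. They satisfy $d_k\le2$ and are computable in polynomial time by linear programming.

Put $\beta=\varepsilon^2/(128K)$. Choose greedily a maximal set $\Theta_k\subseteq\Theta$ whose pairwise $d_k$-distances exceed $\beta$. Let $r_k$ send each state to a point of $\Theta_k$ within distance $\beta$, and let $N=\max_k|\Theta_k|$. The *compressed environment* has payoffs $\bar u_k$ and states
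$$y_0=r_0(x_0),\qquad y_{k+1}=r_{k+1}(y'),\quad y'\sim Q_k(y_k,\cdot).$$

Couple the two chains by drawing $(x_{k+1},y')$ from the optimal coupling for $(x_k,y_k)$. Then
$$\mathbb Ed_k(x_k,y_k)\ge\mathbb Ee_k(x_k,y_k)+\mathbb Ed_{k+1}(x_{k+1},y_{k+1})-\beta\qquad(k<K-1).$$
Since $d_0(x_0,y_0)\le\beta$ and $d_{K-1}=e_{K-1}$, we obtain $\mathbb E\sum_ke_k(x_k,y_k)\le K\beta$.

Given the joint past, each chain moves by its own kernel. An agent who observes either chain can therefore generate the other as he goes. He can thus imitate any strategy of the other environment, with the same expected payment and a value within $K\beta$. In particular, the imitation of a best response is $2K\beta$-optimal. By Lemma 1, a mechanism can be moved in either direction with a revenue loss of at most $2\sqrt{2K\beta}=\varepsilon/4$.

**Step 3: the linear program.** We solve the compressed environment by a program of the kind used by Zhang and Conitzer (2021). Write $\widetilde Q_k$ for its kernels. Let $h=(y_0,a_0,\dots,y_{k-1},a_{k-1})$ range over histories consistent with Definition 1.

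The variable $z(h)\ge0$ is the probability of the allocations in $h$ given its reports. The variables $\psi(h,y)$ and $V(h,y)$ are $z(h)$ times the current payment and the continuation payoff, respectively, with $V=0$ after the last stage. We require $z=1$ and $V\ge0$ at the empty history, $\sum_az(h,y,a)=z(h)$, and
$$V(h,y)\ge\sum_a\Big[z(h,\hat y,a)\,\bar u_k(y,a)+\sum_{y'}\widetilde Q_k(y,y')\,V\big((h,\hat y,a),y'\big)\Big]-\psi(h,\hat y)$$
for all $y,\hat y\in\Theta_k$, with equality when $\hat y=y$. The objective is the expected flow value, which is linear in $z$, minus the expected initial $V$.

Every mechanism and best response give a feasible point with the same revenue, once the best response is chosen to be optimal after null histories as well.

Conversely, take a feasible point. If $z(h)=0$, backward induction shows that $V(h,\cdot)$ is constant. This constant can be moved into the preceding payment, and the variables from $h$ onward set to zero. Dividing by $z(h)$ on the remaining histories gives a mechanism. It is DIC by backward induction, and its revenue equals the objective.

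The program has $(N|A|)^{O(K)}$ variables and constraints. Scale the payments of its solution by $1-\varepsilon/8$, and compute the true agent's best response by backward induction over pairs of a history and a state. Running this response on his behalf gives a DIC review mechanism. Its revenue is at least $\mathrm{OPT}(G)-\varepsilon/2\ge\mathrm{OPT}-\varepsilon$.

**Step 4: the size of $N$.** Clearly $N\le n$. Under Assumption 2, backward induction with the quantile coupling gives $d_k(x,y)\le|W_{t_k}(x)-W_{t_k}(y)|$, with $W$ as in Appendix D. Hence $N\le1+2/\beta$.

In general, suppose that $\Theta$ is partitioned into $N'$ classes $E$ of $d_{k+1}$-diameter at most $\beta/3$. Then
$$d_k(x,y)\le e_k(x,y)+\beta/3+\sum_E|Q_k(x,E)-Q_k(y,E)| .$$
Group the states by rounding the $|A|+N'$ numbers $\bar u_k(x,a)$ and $Q_k(x,E)$ down to multiples of $\beta/(3N')$. The resulting classes have $d_k$-diameter at most $\beta$, and their number depends only on $|A|$, $N'$ and $\beta$. This holds for every $\beta>0$, so backward induction bounds the number of classes in terms of $K$, $|A|$ and $\beta$. Each class contains at most one point of $\Theta_k$. ∎

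### G Proof of Theorem 3

By the revelation principle, start from a direct mechanism $M$ in which truthful participation is an equilibrium and each agent sees only his own allocations. Apply the construction of Appendix B to all agents at once. Accept only batches that keep an agent's report path of positive probability. Call the result $M'$.

The conditions on $c$ imply $|c(a)-c(b)|\le\#\{i:a_i\ne b_i\}$. By (5), the expected cost under truthful reporting rises by at most $IS\Delta(G)\le I\varepsilon$.

When the others are truthful, agent $i$ faces a single-agent mechanism. Put $\eta=\varepsilon/2$. By Appendix B and (5), his truthful strategy $\sigma^*$ is $\eta^2$-optimal and has the same expected payment as in $M$. We now make incentives exact without changing what the other agents face.

Let $h$ be an alternating sequence of $i$'s batches and allocations that ends in a batch. Let $e(h)$ be the probability of these allocations when these batches are sent, and consider only sequences with $e(h)>0$. For a mixed strategy $\sigma$, let $q_\sigma(h)$ be the probability that he participates and sends these batches when shown these allocations. Then $h$ occurs with probability $e(h)q_\sigma(h)$.

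Let $\sigma_i$ solve the finite linear program
$$\max_\sigma\ v(\sigma)-(1-\eta)p(\sigma)\quad\text{subject to}\quad q_\sigma(h)\le q_{\sigma^*}(h)\ \text{ for all }h,$$
and let $\lambda(h)\ge0$ be optimal multipliers. Multiply $i$'s payment by $1-\eta$, and add a charge $\lambda(h)/e(h)$ whenever $h$ occurs. By duality, $\sigma_i$ is now an unconstrained best response. Since $\sigma^*$ is feasible in the program, the two inequalities of Appendix A hold with $\sigma^*$ and $\sigma_i$. The revenue from $i$ is therefore at least $p(\sigma^*)-\varepsilon$.

If $i$ declines, he receives $\varnothing$ and pays nothing, and the principal puts a dummy in his place in $M'$. The function $q=q_{\sigma^*}-q_{\sigma_i}$ is nonnegative and satisfies $\sum_rq(h,a,r)=q(h)$, where $r$ ranges over next batches. Its total over first batches is the probability that $i$ declines. After normalization it defines a strategy, which the dummy plays. If that probability is zero, the dummy is arbitrary.

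Agent $i$ and his dummy together then send batches exactly as a truthful agent would. This remains true when another agent deviates. Every accepted report path has positive probability, so the deviation can lead $i$ only to sequences with $e(h)>0$.

Make this change for every agent. Each still faces the same single-agent problem, so $(\sigma_1,\dots,\sigma_I)$ is an equilibrium. The allocations computed by $M'$ keep their law. Replacing the dummies' allocations by $\varnothing$ preserves feasibility and does not raise the cost. The total loss is at most $2I\varepsilon$. ∎

### H Proof of Theorem 4

**Part (i).** Let $R=4m^2$ and $T=4R$. The state is a pair $(i,r)$. The type $i\in\{0,\dots,m\}$ is constant, with $\Pr(i\ge j)=m/(m+j)$. The clock $r\in\mathbb Z/5R\mathbb Z$ advances by one each period. It starts at $-\tau$, where $\tau$ is uniform on $\{0,\dots,R-1\}$ and independent of $i$. A uniform clock is stationary, so $C=5$.

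The flow from staying is $(m+i)/(2m)$ when $0\le r<R$. For even $i$, it is $+1$ at $r=2R$ and $-1$ at $r=2R+1$. It is zero otherwise. The first segment is thus worth $v_i=(m+i)/(8m)$, and $v_j\Pr(i\ge j)=1/8$ for every $j$. An even type gains a bonus of $1/T$ if he exits exactly on date $\tau+2R+1$.

*Lower bound on $\mathrm{OPT}$.* Offer contracts indexed by $j\in\{0,\dots,m\}$ and $\tau'\in\{0,\dots,R-1\}$. With probability $x_j=(m+j)/(2m)$ the agent is served, and otherwise he exits at date $0$. If served, he exits on date $\tau'+2R+1$ when $j$ is even, and never when $j$ is odd. In either case he consumes the whole first segment. The price is
$$p_j=x_0v_0+\frac1{2m}\sum_{l=1}^jv_l+\frac{\lfloor j/2\rfloor}{2T}.$$

For the agent $(i,\tau)$, compare contract $(i,\tau)$ with any contract of index $j=i-d<i$. Apart from the bonus and the last price term, his own contract is better by
$$\frac1{2m}\sum_{l=j+1}^i(v_i-v_l)=\frac{d(d-1)}{2T}.$$
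His expected bonus is also at least as large under his own contract. There are three cases.

- If $d\ge2$, the last price term differs by at most $\lceil d/2\rceil/(2T)\le d(d-1)/(2T)$.
- If $d=1$ and $i$ is odd, that term is the same in both contracts.
- If $d=1$ and $i$ is even, it differs by $1/(2T)$, while he gains the bonus $x_i/T\ge1/(2T)$.

Contracts of index $0$ give a nonnegative payoff. Hence some best response picks an index of at least $i$. Prices increase with the index and $\Pr(i=m)=1/2$, so
$$\mathrm{OPT}\ge\mathbb Ep_i\ge\frac18+\frac m{8T}=\frac18+\frac1{128m}.$$

*Upper bound on $\mathrm{OPT}(G)$.* Condition on $\tau$. If $\tau+2R+1\notin G$, the bonus is unavailable, and the principal is selling one divisible good of value $v_i$. No mechanism then earns more than the best posted price (Myerson 1981; Riley and Zeckhauser 1983), which earns $1/8$.

Otherwise, a best response is $1/T$-optimal in the environment without the bonus. By Lemma 1, the revenue is then at most $1/8+2/\sqrt T=1/8+1/(2m)$. Thus
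$$\mathrm{OPT}(G)\le\frac18+\frac{|G|}{2mR}\le\frac18+\frac1{256m}\qquad\text{if }|G|\le m^2/32 .$$

**Part (ii).** Let $T=192m$ and $R=32m$.

*Labels.* Put $q_\ell=8^{2^\ell}$ and $\mathcal L_0=\{1,\dots,64\}$. Given a set $\mathcal L_\ell$ of size $q_\ell^2$, identify it with $\mathbb F_{q_\ell}^2$. Let $\mathcal L_{\ell+1}$ consist of the $q_\ell^4=q_{\ell+1}^2$ graphs of polynomials of degree at most $3$. These are subsets of $\mathcal L_\ell$ of size $q_\ell$, and two distinct ones share at most $3$ points.

Let $D$ be the least integer with $|\mathcal L_D|\ge2R$. For large $m$ we have $|\mathcal L_D|\le4R^2$ and $R+D+1<64m$. Choose distinct labels $\lambda(s,b)\in\mathcal L_D$ for $s\in\{1,\dots,R\}$ and $b\in\{0,1\}$.

*Information.* At date $0$ the agent learns his class, low or high with equal probability, and an independent uniform $s\in\{1,\dots,R\}$. A low agent learns a fair bit $b$ on date $s$. A high agent learns it on date $s+1$. Put $\lambda_D=\lambda(s,b)$. For $j=1,\dots,D$, on date $R+1+j$ he learns a uniform element $\lambda_{D-j}$ of $\lambda_{D-j+1}$. Write $i=\lambda_0$.

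The state records the date, the class, $s$ and the latest label, so there are $\mathrm{poly}(T)$ states. After date $T-1$ the chain restarts from $\mu$. The average of its first $T$ marginals is stationary, so Assumption 1 holds with $C=T$.

*Flows.* In the first third of the horizon the flow is $0$ for a low agent and $1/256$ for a high agent. In the second third it is $1-i/64$. In the last third it is $+1$ for $im$ dates and $-1$ afterwards. Exit on date $(128+i')m$, for $i'\in\mathcal L_0$, is thus worth
$$\frac13-\frac{|i-i'|}{192}$$
to a low agent, and $1/768$ more to a high agent. Here $i'=64$ means staying to the end. No plan is better than the one with $i'=i$.

*Lower bound on $\mathrm{OPT}$.* Offer two contracts. The first allows exit on any date and costs $1/3+1/768$. The second costs $1/3$ and has the following rules.

- On a date $s'\in\{1,\dots,R\}$ of his choice, the agent must name a bit $b'$. This fixes $\lambda'_D=\lambda(s',b')$.
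- On date $R+1+j$ he names an element $\lambda'_{D-j}$ of $\lambda'_{D-j+1}$.
- He exits on date $(128+\lambda'_0)m$.

A low agent can match every label, so the second contract gives him $0$ and is optimal for him.

A high agent who takes the second contract has $\lambda'_D\ne\lambda_D$ with probability at least $1/2$, because he does not know $b$ on date $s$. If $\lambda'_{\ell+1}\ne\lambda_{\ell+1}$, then $\lambda_\ell\notin\lambda'_{\ell+1}$ with conditional probability at least $1-3/q_\ell$, and the mismatch persists. Since $\sum_\ell3/q_\ell<1/2$, we have $\lambda'_0\ne i$ with probability at least $1/4$. This costs him at least $1/768$, so the first contract is optimal for him. Hence $\mathrm{OPT}\ge1/3+1/1536$.

*Upper bound on $\mathrm{OPT}(G)$.* Condition on $s\notin G$. On every review date the two classes then have the same information about the bit and the labels, so a high agent can copy a low agent's strategy.

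Let $\alpha$ be the probability that a low agent participates and stays through the first third. He pays at most $\alpha/3$ in expectation. By copying him, a high agent secures at least $\alpha/768$, and therefore pays at most $1/3+(1-\alpha)/768$. The average of these two bounds is at most $1/3$.

Given $s\in G$, revenue is at most the full surplus $1/3+1/1536$. If $|G|\le T/12=R/2$, then $s\notin G$ with probability at least $1/2$. The loss is therefore at least $1/3072$. ∎
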